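# How Much Asymmetry Can Infection and Immunization Dynamics Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a payoff matrix may depart from symmetry before the pure-strategy infection and immunization dynamics can fail to find an evolutionarily stable strategy (ESS). For a strictly stable matrix game, let $\kappa$ be the size of the skew-symmetric part relative to the symmetric part, and let $\chi$ be the $\ell^1$ condition number of the latter. We show that, for large $\chi$, the critical asymmetry up to which convergence holds in all such games is
$$\kappa=\frac{\pi}{2\log_2\chi+O(1)}.$$
Below this range of values, the dynamics converges linearly from every initial state. Above it, there are games in which trajectories starting arbitrarily close to the ESS oscillate forever. By comparison, the usual argument of descent at every step reaches only $\kappa$ of order $\chi^{-1/2}$. The same threshold is shown to govern the Gauss–Southwell method for linear systems with positive definite symmetric part.

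## 1 Introduction

The game-theoretic approach to clustering, which grew out of dominant sets [1], identifies a cluster with an ESS of the game whose payoffs are the affinities between objects. One of its attractions is that the affinities need not be symmetric [2]. Rota Bulò, Bomze and Pelillo [3] proposed the *infection and immunization dynamics* (InImDyn) as a fast way of finding such clusters; see also [4,5] and, for a continuous-time version, [6].

InImDyn is defined for every payoff matrix, and its steps always take linear time. However, the theorem of [3] that an ESS attracts nearby trajectories assumes symmetry. In that case the dynamics increases the average payoff and coincides with the away-step Frank–Wolfe method [7,8]. Without symmetry there is no objective function to increase, and we ask how much asymmetry the dynamics can absorb.

The closest results concern related algorithms. Gidel, Jebara and Lacoste-Julien [9] prove linear convergence of an away-step method for saddle point problems. They require the coupling to be small compared with the pyramidal width, which is of order $n^{-1/2}$ for a simplex with $n$ vertices. Avrachenkov, Gregoris and Litvak [10] treat coordinate relaxation for nearly reversible Markov chains, again with a tolerance that is inverse polynomial in the dimension. Their measures of asymmetry differ from ours, but both proofs make a potential decrease step by step. In our notation this approach requires $\kappa=O(\chi^{-1/2})$. Other convergence results use vanishing step sizes [11,12] or an H-matrix structure [13]. In the negative direction, Hammond observed that Frank–Wolfe with line search can diverge on bilinear problems (see [9]).

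In this paper we show that the true tolerance is logarithmic, and we find its constant. There are absolute constants $c_0,C_0>0$ with the following properties.

- InImDyn converges globally and linearly in every strictly stable game with $\chi\le c_0\,2^{\pi/(2\kappa)}$ (Theorem 1).
- For every $\kappa\in(0,1]$, it fails in some strictly stable game with asymmetry at most $\kappa$ and $\chi\le C_0\,2^{\pi/(2\kappa)}$ (Theorem 2).

The critical condition number is thus exponential in $1/\kappa$, and it is determined up to a constant factor. We make no attempt to optimize that factor. In an arbitrary matrix game, Theorem 1 applied to the support of an ESS gives local stability, provided that the unused strategies are strictly inferior (Corollary 1).

The proof looks at long stretches of a trajectory. The skew-symmetric part changes the potential by a signed area swept out by the path. The greedy choice of the infective strategy limits the area that can be collected at each time scale, and only about $\log_2\chi$ dyadic scales matter.

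Three ingredients have earlier sources. Bounding a later displacement by the present greedy residual goes back to Jones's analysis of projection pursuit [14]. Combining time-shifted inequalities through a multiplier of prescribed phase is the method of Zames and Falb [15]. Our multiplier is a weighted and shifted Grünwald difference of the kind used in [16].

## 2 Basics of Infection and Immunization Dynamics

Let $A$ be an $n\times n$ payoff matrix, $n\ge2$, and let $\Delta$ be the standard simplex, with vertices $\mathbf e^i$. We write $\Pi(\mathbf y|\mathbf x)=\mathbf y^\top A\mathbf x$ for the payoff and $\sigma(\mathbf x)$ for the support of $\mathbf x$. The *excess payoff* of strategy $i$ is
$$\rho_i(\mathbf x)=\Pi(\mathbf e^i-\mathbf x|\mathbf x),\qquad\text{so that}\qquad\sum_ix_i\rho_i(\mathbf x)=0 .$$
A state $\mathbf x$ is a *Nash equilibrium* if all $\rho_i(\mathbf x)\le0$. It is an *ESS* if, in addition, $\Pi(\mathbf y-\mathbf x|\mathbf y)<0$ for every $\mathbf y\in\Delta\setminus\{\mathbf x\}$ with $\Pi(\mathbf y-\mathbf x|\mathbf x)=0$.

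Throughout, InImDyn means the dynamics of [3] with its pure strategy selection function. Put
$$g(\mathbf x)=\max\Big\{\max_i\rho_i(\mathbf x),\ \max_{i\in\sigma(\mathbf x)}\big(-\rho_i(\mathbf x)\big)\Big\}.$$
If $g(\mathbf x)=0$, then $\mathbf x$ is a Nash equilibrium and stays fixed. Otherwise a strategy $i$ attaining the maximum is selected, with ties broken arbitrarily. Inferior strategies that are already extinct are excluded, as the informal description in [3] prescribes.

The infective strategy is $\mathbf y=\mathbf e^i$ if $\rho_i(\mathbf x)>0$, and the *co-strategy* $\mathbf y=\mathbf x-\frac{x_i}{1-x_i}(\mathbf e^i-\mathbf x)$ if $\rho_i(\mathbf x)<0$. The population moves from $\mathbf x$ towards $\mathbf y$ until it reaches $\mathbf y$ or a state $\mathbf x'$ with $\Pi(\mathbf y-\mathbf x|\mathbf x')=0$. A step that reaches the co-strategy is called a *drop step*, because it removes $i$ from the support.

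## 3 Stable Games and Their Asymmetry

On the tangent space $\mathbb R^n_0=\{\mathbf u:\sum_iu_i=0\}$, consider the form $b(\mathbf u,\mathbf v)=-\mathbf u^\top A\mathbf v$ and write
$$b(\mathbf u,\mathbf v)=\langle\mathbf u,\mathbf v\rangle+[\mathbf u,\mathbf v],$$
with $\langle\cdot,\cdot\rangle$ symmetric and $[\cdot,\cdot]$ skew-symmetric. The game is *strictly stable* if $\langle\cdot,\cdot\rangle$ is positive definite. It then has a unique Nash equilibrium $\mathbf x^*$, which is an ESS [17]. Conversely, the definition of an ESS shows that every game is strictly stable when restricted to the support of an ESS.

For a strictly stable game let $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$, and let $\mu$ and $L$ be the best constants in
$$\mu\|\mathbf u\|_1^2\le\|\mathbf u\|^2\le L\|\mathbf u\|_1^2\qquad(\mathbf u\in\mathbb R^n_0).$$
We define the *condition number* and the *asymmetry* as
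$$\chi=\frac L\mu,\qquad\kappa=\max_{\mathbf u,\mathbf v\ne0}\frac{|[\mathbf u,\mathbf v]|}{\|\mathbf u\|\,\|\mathbf v\|}.$$
The $\ell^1$ condition number is the usual measure for greedy coordinate methods [18]. For example, the adjacency matrix of a clique plus a skew-symmetric matrix of spectral norm $\epsilon$ has $\chi\le n/2$ and $\kappa\le\epsilon$.

Progress will be measured by the convex function
$$\Phi(\mathbf x)=a(\mathbf x)+\tfrac12\|\mathbf x-\mathbf x^*\|^2,\qquad a(\mathbf x)=\Pi(\mathbf x^*-\mathbf x|\mathbf x^*)\ge0 .$$

**Lemma 1.** *In a strictly stable game, for all $\mathbf x,\mathbf y\in\Delta$:*

(a) $\Pi(\mathbf y-\mathbf x|\mathbf x)=\Phi(\mathbf x)-\Phi(\mathbf y)+\frac12\|\mathbf y-\mathbf x\|^2+[\mathbf x-\mathbf x^*,\mathbf y-\mathbf x^*]$;

(b) $\Pi(\mathbf y-\mathbf x|\mathbf x)\le g(\mathbf x)\min\{1,\|\mathbf y-\mathbf x\|_1\}$;

(c) $g(\mathbf x)\ge\Phi(\mathbf x)$ *and* $g(\mathbf x)^2\ge\mu\Phi(\mathbf x)/2$.

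*Proof.* With $\mathbf z=\mathbf x-\mathbf x^*$ and $\mathbf z'=\mathbf y-\mathbf x^*$, we have $\Pi(\mathbf y-\mathbf x|\mathbf x)=a(\mathbf x)-a(\mathbf y)+b(\mathbf z-\mathbf z',\mathbf z)$. Expanding gives (a).

The same payoff equals both $\sum_jy_j\rho_j(\mathbf x)$ and $\sum_j(y_j-x_j)\rho_j(\mathbf x)$. Since $y_j<x_j$ is possible only for $j\in\sigma(\mathbf x)$, we obtain (b).

For $\mathbf y=\mathbf x^*$, the two statements give $\Phi(\mathbf x)\le g(\mathbf x)\min\{1,\|\mathbf z\|_1\}$. As $\|\mathbf z\|_1^2\le2\Phi(\mathbf x)/\mu$, this proves (c). ∎

In a strictly stable game, a step that selects strategy $i$ has the form
$$\mathbf x_{s+1}=\mathbf x_s+\gamma_s(\mathbf e^i-\mathbf x_s),\tag{1}$$
where $\gamma_s$ is the point of the interval $\big[-\frac{(\mathbf x_s)_i}{1-(\mathbf x_s)_i},\,1\big]$ closest to $\rho_i(\mathbf x_s)/\|\mathbf e^i-\mathbf x_s\|^2$. We abbreviate
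$$\mathbf z_s=\mathbf x_s-\mathbf x^*,\qquad\mathbf d_s=\mathbf x_{s+1}-\mathbf x_s,\qquad g_s=g(\mathbf x_s),\qquad\Phi_s=\Phi(\mathbf x_s).$$
The *gain* of the step is $w_s=\Pi(\mathbf d_s|\mathbf x_s)=|\gamma_s|g_s$.

**Lemma 2.** *Along any trajectory in a strictly stable game:*

(a) $\|\mathbf d_s\|^2\le w_s$ *and* $\|\mathbf d_s\|\le2\sqrt L\,|\gamma_s|$;

(b) $[\mathbf z_s,\mathbf d_s]\ge\frac12w_s+\Phi_{s+1}-\Phi_s$ *and* $\Phi_{s+1}\le(1+\kappa^2)\Phi_s$;

(c) $w_s\ge\Phi_s/(8\chi)$, *unless step $s$ is a drop step*;

(d) *for $t>s$,*
$$\Pi(\mathbf x_t-\mathbf x_s|\mathbf x_s)\le g_s\Big(\sum_{u=s}^{t-1}|\gamma_u|\Big)\exp\Big(\sum_{u=s+1}^{t-1}|\gamma_u|\Big).$$

*Proof.* Part (a) follows from $|\gamma_s|\,\|\mathbf e^i-\mathbf x_s\|^2\le g_s$ and $\|\mathbf e^i-\mathbf x_s\|_1\le2$.

The first claim of (b) follows from (a) and Lemma 1(a). It implies
$$\Phi_{s+1}-\Phi_s\le\kappa\|\mathbf z_s\|\|\mathbf d_s\|-\tfrac12\|\mathbf d_s\|^2\le\tfrac12\kappa^2\|\mathbf z_s\|^2\le\kappa^2\Phi_s .$$

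In (c), either $\gamma_s=1$ and $w_s=g_s$, or $w_s=g_s^2/\|\mathbf e^i-\mathbf x_s\|^2\ge g_s^2/(4L)$. Lemma 1(c) covers both cases.

For (d), let $i_u$ be the strategy selected at step $u$. Define $\mathbf v_s=0$ and $\mathbf v_{u+1}=(1-\gamma_u)\mathbf v_u+\gamma_u\mathbf e^{i_u}$. Then $\mathbf x_t-\mathbf v_t$ is a multiple of $\mathbf x_s$. Hence $\mathbf v_t$ is nonnegative outside $\sigma(\mathbf x_s)$, and
$$\Pi(\mathbf x_t-\mathbf x_s|\mathbf x_s)=\sum_j(\mathbf v_t)_j\,\rho_j(\mathbf x_s)\le g_s\|\mathbf v_t\|_1 .$$
It remains to use $\|\mathbf v_{s+1}\|_1=|\gamma_s|$ and $\|\mathbf v_{u+1}\|_1\le e^{|\gamma_u|}(\|\mathbf v_u\|_1+|\gamma_u|)$. ∎

Parts (a)–(c) show that $\Phi$ decreases at each non-drop step when $\kappa<1/(8\sqrt\chi)$. This is the step-by-step argument mentioned in the introduction. To go further, we shall use (d) at all time scales together.

## 4 A Fractional Inequality for Closed Paths

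Let $Z:\mathbb R\to\mathbb R^n_0$ be a compactly supported step function. For integer $j$, put
$$P(j)=\int b\big(Z(\tau)-Z(\tau+j),Z(\tau)\big)\,d\tau .$$
Splitting $b$ into its two parts, we find $P(\pm1)=D\pm U$, where
$$D=\frac12\int\|Z(\tau+1)-Z(\tau)\|^2d\tau,\qquad U=\int[Z(\tau),Z(\tau+1)]\,d\tau .$$
The next result bounds the area $U$ in terms of the behavior of $Z$ at longer lags.

**Proposition 1.** *Let $0<\theta\le1/5$ and $\kappa\le\tan(\pi\theta/2)$. Then*
$$U\le\theta D+\sum_{j\ge2}\lambda_j\max\{P(j),0\},\qquad\text{where}\quad\lambda_j=\frac{\theta(1+\theta)}{j\,(j-1)^{1+\theta}} .$$

*Proof.* Put $\alpha=(1+\theta)/2$ and $\beta=(1-\theta)/2$. On the unit circle, consider
$$F(\zeta)=\zeta^{-1}(\alpha+\beta\zeta)(1-\zeta)^{1+\theta}=\sum_{j\ge-1}f_j\zeta^j .$$
We have $(1-\zeta)^{1+\theta}=1-(1+\theta)\zeta+\sum_{j\ge2}q_j\zeta^j$, where
$$0<q_j=\frac{\theta(1+\theta)}{j(j-1)}\prod_{k=1}^{j-2}\Big(1-\frac\theta k\Big)\le\lambda_j .$$
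The $q_j$ decrease, so $0<f_j=\alpha q_{j+1}+\beta q_j\le\lambda_j$ for $j\ge2$. Moreover, $f_{-1}=\alpha$ and $f_1=\alpha q_2-\beta(1+\theta)$, whence
$$f_{-1}-f_1=(1-\theta^2)\Big(1+\frac\theta4\Big)\ge1,\qquad0\le f_{-1}+f_1=\frac{\theta(1+\theta)(3+\theta)}4\le\theta .\tag{2}$$

For $\zeta=e^{i\omega}$ with $0<\omega<\pi$,
$$\arg(-F(\zeta))=\beta\pi-\beta\omega+\arg(\alpha+\beta e^{i\omega}).$$
The last term lies in $[0,\beta\omega]$. Indeed, the imaginary part of $e^{-i\beta\omega}(\alpha+\beta e^{i\omega})$ is $\beta\sin\alpha\omega-\alpha\sin\beta\omega$, which is nonpositive because $(\sin t)/t$ decreases on $(0,\pi)$. By conjugate symmetry, $|\arg(-F)|\le\beta\pi=\pi/2-\pi\theta/2$ almost everywhere on the circle.

Extend $b$ to complex vectors, conjugate-linearly in the first argument. Then
$$b(\mathbf u+i\mathbf v,\mathbf u+i\mathbf v)=\|\mathbf u\|^2+\|\mathbf v\|^2+2i[\mathbf u,\mathbf v],$$
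whose argument is at most $\pi\theta/2$ in absolute value. Since $F(1)=0$, Plancherel's theorem gives
$$\sum_{j\ge-1}f_jP(j)=\frac1{2\pi}\int\operatorname{Re}\Big(-F(e^{-i\omega})\,b\big(\hat Z(\omega),\hat Z(\omega)\big)\Big)d\omega\ge0 .$$
As $P(0)=0$, this reads $(f_{-1}-f_1)U\le(f_{-1}+f_1)D+\sum_{j\ge2}f_jP(j)$. The claim follows from (2). ∎

We shall use two properties of the weights. For $j\ge2$ and every integer $H\ge1$,
$$\lambda_j\le\frac{3\theta}{j^2},\qquad\sum_{j=2}^Hj\lambda_j\le(1+\theta)(\theta+1-H^{-\theta})\le1-H^{-\theta}+3\theta .\tag{3}$$

## 5 Convergence Below the Threshold

We now apply Proposition 1 to a stretch of trajectory along which $\Phi$ has a fixed order of magnitude. In this section, all constants implied by $O(\cdot)$ are absolute.

**Proposition 2.** *There is an absolute constant $K\ge1$ with the following property. Let the game be strictly stable, with $\kappa\le\tan(\pi\theta/2)$ for some $0<\theta\le1/5$, and put $H=\lceil\chi\rceil$. Suppose that a trajectory satisfies*
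$$\Phi_0=E>0,\qquad\Phi_s\ge E/2\quad(s<T),\qquad\Phi_s\le6E\quad(s\le T).$$
*Then the total gain $G=\sum_{s<T}w_s$ satisfies*
$$\Big(H^{-\theta}-\frac12-K\theta\Big)G+H^{-\theta}\Phi_T\le(1+K\theta)E .\tag{4}$$

*Proof.* **Step 1: a closed path.** The convex set $\Omega=\{\mathbf x\in\Delta:\Phi(\mathbf x)\le6E\}$ contains $\mathbf x^*$, and its points satisfy $\|\mathbf x-\mathbf x^*\|^2\le12E$. Put
$$R=\min\{1,\sqrt{48E/\mu}\},\qquad h=R/H .$$
By Lemma 1(b),
$$\Pi(\mathbf y-\mathbf x|\mathbf x)\le g(\mathbf x)\,hH\qquad(\mathbf x,\mathbf y\in\Omega).\tag{5}$$

Give step $s<T$ the duration $\ell_s=|\gamma_s|/h$, so that $w_s=hg_s\ell_s$. Let $\nu=2h\sqrt L$. We have $\nu^2\le4\mu Rh$, and $g_s\ge\frac12\sqrt{\mu E}$ by Lemma 1(c). Together with Lemma 2(a), this gives
$$\|\mathbf d_s\|\le\nu\ell_s,\qquad\nu^2\le56\,hg_s,\qquad\nu^2\le192E\qquad(0\le s<T).\tag{6}$$

Discard the trajectory after time $T$ and close the path by setting
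$$\mathbf x_{-1}=\mathbf x^*,\qquad\mathbf x_{T+r}=\mathbf x^*+(1-r/H)\mathbf z_T\quad(1\le r\le H).$$
Put $\ell_s=1$ for $T\le s<T+H$, and extend the notation $\mathbf z_s,\mathbf d_s$ to the new points. Let $\tau_0=0$, $\tau_{s+1}=\tau_s+\ell_s$ and $\Lambda=\tau_T$.

Define $X(\tau)=\mathbf x_s$ on $[\tau_s,\tau_{s+1})$ for $0\le s<T+H$, and $X(\tau)=\mathbf x^*$ elsewhere. Thus $X$ takes its values in $\Omega$ and jumps by $\mathbf d_s$ at time $\tau_{s+1}$. We use Proposition 1 with $Z=X-\mathbf x^*$. Since $\int(Z(\tau+j)-Z(\tau))^\top A\mathbf x^*\,d\tau=0$, we have
$$P(j)=\int\Pi\big(X(\tau+j)-X(\tau)\,\big|\,X(\tau)\big)\,d\tau .\tag{7}$$

**Step 2: the unit lag.** Let $I(\tau)=\{s:\tau<\tau_{s+1}\le\tau+1\}$. Each index $s$ belongs to $I(\tau)$ for a set of $\tau$ of measure one. Moreover,
$$Z(\tau+1)-Z(\tau)=\sum_{s\in I(\tau)}\mathbf d_s,$$
$$[Z(\tau),Z(\tau+1)]=\sum_{s\in I(\tau)}[\mathbf z_s,\mathbf d_s]-\sum_{\substack{s,s'\in I(\tau)\\ s<s'}}[\mathbf d_s,\mathbf d_{s'}].$$
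Let $V$ be the sum of $\|\mathbf d_s\|\|\mathbf d_{s'}\|$ over all pairs $s<s'$ with $\ell_{s+1}+\dots+\ell_{s'}<1$. Only these pairs can lie in a common set $I(\tau)$, so
$$D\le\frac12\sum_s\|\mathbf d_s\|^2+V,\qquad U\ge\sum_s[\mathbf z_s,\mathbf d_s]-\kappa V .$$

Every pair in $V$ has $0\le s'<T$. For fixed $s$, the corresponding $\|\mathbf d_{s'}\|$ sum to at most $\nu$ by (6). Hence
$$V\le\nu(\|\mathbf z_0\|+\nu\Lambda)\le20E+56G .$$
By Lemma 2(a), we also have $\sum_s\|\mathbf d_s\|^2\le G+14E$.

For $s=-1$ and for $s\ge T$, the vectors $\mathbf z_s$ and $\mathbf d_s$ are linearly dependent, so $[\mathbf z_s,\mathbf d_s]=0$. Using Lemma 2(b) for the other indices, and $\kappa\le2\theta$, we obtain
$$D=O(G+E),\qquad U\ge\tfrac12G+\Phi_T-E-O\big(\theta(G+E)\big).\tag{8}$$

**Step 3: longer lags.** Fix $j\ge2$ and split the integral (7). Outside $[0,\Lambda+H)$ its integrand is nonpositive, because $\mathbf x^*$ is a Nash equilibrium.

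On $[\Lambda+r,\Lambda+r+1)$, with $0\le r<H$, the integrand is at most
$$\frac{\min\{j,H\}}H\Big(a(\mathbf x_T)+(1-r/H)\|\mathbf z_T\|^2\Big).$$
The expressions in large parentheses sum over $r$ to at most $(H+1)\Phi_T$. So the interval $[\Lambda,\Lambda+H)$ contributes at most $\min\{j,H\}\Phi_T+6E$.

It remains to treat $[0,\Lambda)$. For $j>H$, its contribution is at most $HG$ by (5). Therefore
$$P(j)\le O\big(H(G+E)\big)\qquad(j>H).\tag{9}$$

Now let $j\le H$. We first replace $X(\tau+j)$ by $X(\min\{\tau+j,\Lambda\})$. This affects a set of $\tau$ of measure at most $j$. On that set the old value is the new one minus $\delta\mathbf z_T$, with $0\le\delta\le j/H$. Since
$$\Pi(-\mathbf z_T|\mathbf x_s)=a(\mathbf x_T)+b(\mathbf z_T,\mathbf z_s)\le30E,$$
the replacement costs at most $30Ej^2/H$.

For $\tau\in[\tau_s,\tau_{s+1})$, the new integrand is $\Pi(\mathbf x_t-\mathbf x_s|\mathbf x_s)$, where $s\le t\le T$ and $\tau_t\le\tau+j$. It vanishes unless $\tau\ge\tau_{s+1}-j$. By Lemma 2(d) and $h\le1/H$, it is at most
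$$hg_s\,(j+\tau-\tau_s)\,e^{j/H}.$$
With $m_s=\min\{j,\ell_s\}$, we have
$$\int_{\ell_s-m_s}^{\ell_s}(j+u)\,du=j\ell_s+\tfrac12m_s^2 .$$
Since $e^{j/H}\le1+2j/H\le3$, step $s$ contributes at most $w_s\big(j+2j^2/H+\frac32m_s^2/\ell_s\big)$. Altogether, for $2\le j\le H$,
$$P(j)\le j(G+\Phi_T)+O\Big(E+(G+E)\frac{j^2}H+\sum_{s<T}w_s\frac{\min\{j,\ell_s\}^2}{\ell_s}\Big).\tag{10}$$

**Step 4: summation.** For every $\ell>0$,
$$\sum_{j\ge2}\frac{\min\{j,\ell\}^2}{\ell j^2}\le3 .$$
By (3), the error terms in (10) and the bounds in (9), weighted by $\lambda_j$, therefore sum to $O(\theta(G+E))$. Proposition 1 and (8) now give
$$\tfrac12G+\Phi_T-E\le(1-H^{-\theta})(G+\Phi_T)+O\big(\theta(G+E)\big),$$
which is (4). ∎

The term $\frac12$ in (4) comes from letting each infection run no further than immunity. Comparing it with $H^{-\theta}$ produces the base 2 of the threshold.

**Theorem 1.** *There is an absolute constant $c_0\in(0,1)$ such that, in every strictly stable game with*
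$$\kappa\le\frac{\pi}{2\log_2(\chi/c_0)},\tag{11}$$
*every trajectory of InImDyn converges to the ESS. More precisely, for all $t\ge0$,*
$$\Phi_t\le3\Phi_0\qquad\text{and}\qquad\Phi_t\le6\cdot2^{-\eta(t-n)/(40\chi)}\,\Phi_0,\tag{12}$$
*where $\eta=1/\log_2(\chi/c_0)$. If $\kappa$ is at most half the bound in (11), one may take $\eta=1/10$.*

*Proof.* Take $c_0=\frac12e^{-5K}$ and $\theta=1/\log_2(\chi/c_0)$. Then $K\theta\le1/5$ and $\kappa\le\pi\theta/2\le\tan(\pi\theta/2)$. Moreover, $H\le2\chi=e^{-5K}2^{1/\theta}$, so
$$H^{-\theta}\ge\tfrac12+\tfrac52K\theta .$$
Under the hypotheses of Proposition 2, we thus have
$$\eta G+\tfrac12\Phi_T\le\tfrac65E\tag{13}$$
with $\eta=\theta$. If $\kappa$ is at most half the bound, we apply the proposition with $\theta/2$ instead. Since $H^{-\theta/2}\ge2^{-1/2}$, this gives (13) with $\eta=1/10$.

Divide the trajectory into phases. A phase that starts with $\Phi=E>0$ ends at the first state with $\Phi<E/2$.

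We claim that $\Phi\le3E$ throughout the phase. Suppose that this holds before some step of the phase. After the step, $\Phi\le6E$ by Lemma 2(b). Hence Proposition 2 applies to the phase so far, and (13) gives $\Phi\le3E$ again.

By (13) and Lemma 2(c), each phase contains at most $N=20\chi/\eta$ non-drop steps. A drop step shrinks the support, and any other step enlarges it by at most one element. So at least $(t-n)/2$ of the first $t$ steps are non-drop steps, unless $\mathbf x^*$ has already been reached. At least $(t-n)/(2N)-1$ phases are therefore complete by time $t$, and (12) follows. ∎

For instance, the dynamics converges for a clique perturbed by any skew-symmetric matrix of spectral norm at most $\pi/(2\log_2n+C)$, with $C$ an absolute constant.

A game with several clusters is not strictly stable, but each cluster can be treated separately.

**Corollary 1.** *Let $\mathbf x^*$ be an ESS of an arbitrary matrix game, with support $S$, and suppose that $\rho_i(\mathbf x^*)<0$ for all $i\notin S$. If $|S|=1$, or if the game restricted to $S$ satisfies (11), then $\mathbf x^*$ is Lyapunov stable and attracts all nearby trajectories of InImDyn.*

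*Proof.* Choose $\delta>0$ and an $\ell^1$-ball around $\mathbf x^*$ in which $\rho_i<-\delta$ for $i\notin S$ and $|\rho_i|<\delta$ for $i\in S$.

If a state $\mathbf x$ close to $\mathbf x^*$ uses strategies outside $S$, one of them, say $i$, is selected. The segment to its co-strategy has $\ell^1$-length $2x_i\le2\|\mathbf x-\mathbf x^*\|_1$, and so remains in the ball. As $\rho_i$ stays negative along the segment, $i$ is dropped.

After at most $n$ such steps, each at most tripling the $\ell^1$-distance to $\mathbf x^*$, the support is contained in $S$. This settles the case $|S|=1$. Otherwise, the trajectory agrees with one of the restricted game for as long as it stays in the ball. By (12), a trajectory starting close enough stays there forever, remains uniformly close to $\mathbf x^*$, and converges. ∎

## 6 A Class of Games with Persistent Oscillations

We now show that (11) cannot be improved, except for the value of $c_0$. The construction uses a fractional power of a cyclic shift, which makes the greedy rule visit the strategies in cyclic order.

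**Theorem 2.** *For every $\kappa_0\in(0,1]$ there is a strictly stable game, with nonnegative payoffs, zero diagonal and a fully mixed ESS $\mathbf x^*$, such that*
$$\kappa\le\kappa_0,\qquad n\le64\cdot2^{\pi/(2\kappa_0)},\qquad\chi\le10^5\cdot2^{\pi/(2\kappa_0)},$$
*and such that InImDyn fails to converge from every state in a relatively open subset of $\Delta$ whose closure contains $\mathbf x^*$. No ties occur along these trajectories, and all strategies but one become extinct and re-enter infinitely often.*

*Proof.* **Step 1: a circulant matrix.** Let $\theta=\frac2\pi\arctan\kappa_0\le\frac12$, and let $m$ be the least odd integer exceeding $e^32^{1/\theta}$. From $\arctan\kappa_0\ge\kappa_0/(1+\kappa_0)$ we get
$$m\le21\cdot2^{1/\theta}\le63\cdot2^{\pi/(2\kappa_0)} .$$

Let $Q$ be the cyclic shift $(Q\mathbf v)_i=v_{i+1}$ on $\mathbb R^m$, with indices read modulo $m$. Write $(1-\zeta)^{-\theta}=\sum_{k\ge0}\beta_k\zeta^k$. The coefficients decrease strictly from $\beta_0=1$ to zero. Since $(-Q)^m=-I$,
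$$B_0=\sum_{k\ge0}\beta_k(-Q)^k=\sum_{k=0}^{m-1}\bar\beta_k(-Q)^k,\qquad\bar\beta_k=\sum_{r\ge0}(-1)^r\beta_{k+rm},$$
and $0<\beta_k-\beta_{k+m}\le\bar\beta_k\le\beta_k$.

The matrix $B_0$ is normal. By Abel's theorem, its eigenvalues are $(1+\zeta)^{-\theta}$, where $\zeta^m=1$. They have argument at most $\pi\theta/2$ in absolute value, and real part at least $2^{-\theta}\cos(\pi\theta/2)\ge\frac12$.

The partial sums $S_m=\sum_{k<m}\beta_k=\prod_{k=1}^{m-1}(1+\theta/k)$ satisfy
$$m^\theta\le S_m\le(em)^\theta\le16,\qquad S_{2m}\le e^\theta S_m .$$
Put $W=\sum_{k=1}^{m-1}\bar\beta_k$. Since $2-e^\theta\ge e^{-3\theta}$ for $0\le\theta\le\frac12$,
$$16\ge W\ge2S_m-S_{2m}-1\ge m^\theta e^{-3\theta}-1>1 .$$

Let $\psi_k=\bar\beta_k/W$ for $1\le k<m$. These weights are positive and sum to one. For $0<\xi\le W-1$, put $d=W/(1+\xi)\in[1,16]$ and
$$B=\frac{B_0+(d-\bar\beta_0)I}{d}=I+(1+\xi)\sum_{k=1}^{m-1}\psi_k(-Q)^k .$$
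The eigenvalues of $B$ lie in the same sector as those of $B_0$ and have real part at least $1/32$. Its entries have absolute value at most one. Hence
$$\frac{\|\mathbf v\|_1^2}{32m}\le\mathbf v^\top B\mathbf v\le\|\mathbf v\|_1^2 .\tag{14}$$
By normality, the numerical range of $B$ also lies in the sector, which gives
$$|\mathbf v^\top(B-B^\top)\mathbf v'|\le\kappa_0\big(\mathbf v^\top B\mathbf v+\mathbf v'^\top B\mathbf v'\big).$$
Rescaling $\mathbf v$ and $\mathbf v'$ shows that the form defined by $B$ has asymmetry at most $\kappa_0$.

**Step 2: the game.** Let $n=m+1$, $0<p\le1/(3m)$ and $q=p/(1-mp)$. Define $\Gamma:\mathbb R^n\to\mathbb R^m$ by $(\Gamma\mathbf x)_i=x_i-qx_n$, and set
$$A=-\Gamma^\top B\,\Gamma,\qquad\mathbf x^*=(p,\dots,p,1-mp)^\top .$$
Then $A\mathbf x^*=0$, so $\mathbf x^*$ is a Nash equilibrium. Since $mq\le\frac12$, we have
$$\tfrac14\|\mathbf u\|_1\le\|\Gamma\mathbf u\|_1\le\tfrac32\|\mathbf u\|_1\qquad(\mathbf u\in\mathbb R^n_0).$$
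By (14), the game is strictly stable, with $\kappa\le\kappa_0$ and $\chi\le1152m$.

All row and column sums of $B$ equal the same positive eigenvalue. Thus $A_{in},A_{ni}>0>A_{nn}$ for $i\le m$, while $A_{ij}\ge-1=A_{jj}$ for $i,j\le m$. Subtracting $A_{jj}$ from column $j$ therefore gives a nonnegative matrix with zero diagonal. This operation changes neither the dynamics nor $\kappa$ and $\chi$, so we continue to work with $A$.

**Step 3: coordinates.** A state with $x_n>0$ can be written uniquely as $\mathbf x=(\mathbf x^*+\mathbf v)/s$, where $\mathbf v\in[-p,\infty)^m$ is padded with a zero and $s=1+\sum_iv_i$. Then $\Gamma\mathbf x=\mathbf v/s$.

From here on, implied constants depend only on $\theta$. If $p$ is small and $\|\mathbf v\|_\infty\le2p$, then
$$s\rho_i(\mathbf x)=-(B\mathbf v)_i+O(p\|\mathbf v\|_\infty)\quad(i\le m),\qquad s\rho_n(\mathbf x)=O(p\|\mathbf v\|_\infty),\tag{15}$$
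and $\|\mathbf e^i-\mathbf x\|^2=1+O(p)$ for $i\le m$.

A step (1) that selects $i\le m$ changes only the coordinate $v_i$, adding $s\gamma/(1-\gamma)$ to it. The new value is therefore
$$\max\big\{-p,\ v_i-(B\mathbf v)_i+O(p\|\mathbf v\|_\infty)\big\}.\tag{16}$$

**Step 4: an invariant pattern.** Let $\psi=\min_k\psi_k$. We choose first $\varepsilon\in(0,1)$ small, then $\xi\le\min\{\psi\varepsilon/3,W-1\}$, and finally $p\le\varepsilon$ small compared with $\xi$.

Say that the state is *in pattern at time $t$* if there are positive numbers $y_{t-m},\dots,y_{t-1}$ such that, with $r_t=\min\{y_{t-m+1},\dots,y_{t-1}\}$,
$$v_{t-j}=(-1)^{t-j}y_{t-j},\qquad\frac{r_t}{1+\varepsilon}\le y_{t-j}\le(1+\varepsilon)r_t\qquad(1\le j\le m).$$
Here the subscripts of $v$ are read modulo $m$, while those of $y$ are integers. The window defining $r_t$ contains an odd index, so feasibility forces $r_t\le p$. In particular, $\|\mathbf v\|_\infty\le2r_t\le2p$.

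Because $m$ is odd, $v_{t+l}$ has sign $-(-1)^{t+l}$ for $0\le l<m$, and sign $(-1)^{t+l}$ for $m\le l<2m$. Thus (15) gives
$$s\rho_{t+l}=(-1)^{t+l}r_t\Big(2\sum_{k=1}^{m-1-l}\psi_k+O(\varepsilon)\Big)\qquad(0\le l<m),$$
where $t+l$ is read modulo $m$, and $s\rho_n=O(\varepsilon r_t)$. The leading term in parentheses is $2$ for $l=0$ and at most $2-2\psi$ otherwise.

For small $\varepsilon$, strategy $t\bmod m$ therefore has the strictly largest absolute excess payoff. If that payoff is negative, then $t$ is odd and $v_t>0$, so the strategy is not extinct. Hence it is selected.

By (16), its new coordinate is $(-1)^ty_t$. Here $y_t=\hat y_t$ for even $t$ and $y_t=\min\{p,\hat y_t\}$ for odd $t$, where
$$\hat y_t=(1+\xi)\sum_{k=1}^{m-1}\psi_k\,y_{t+k-m}+O(pr_t).$$
One of the averaged values equals $r_t$, so the weighted average lies between $r_t$ and $(1+(1-\psi)\varepsilon)r_t$. Take $p$ so small that the error is at most $\xi r_t/2$ in absolute value. Then
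$$r_t\le\min\{p,(1+\xi/2)r_t\}\le y_t\le(1+\varepsilon)r_t .\tag{17}$$
It follows that $r_t\le r_{t+1}\le(1+\varepsilon)r_t$, and that the state is in pattern at time $t+1$.

**Step 5: non-convergence.** By (17),
$$r_{t+m-1}\ge\min\{p,(1+\xi/2)r_t\},$$
so $r_t=p$ for all large $t$. From then on, every odd step sets the selected coordinate to $-p$, which means extinction. Every even step sets it to at least $p$, which gives a population share of at least $p$. Since $m$ is odd, each of the strategies $1,\dots,m$ alternates between these two outcomes.

Finally, consider the states with the prescribed signs and with $y_{-m},\dots,y_{-1}\in(r,(1+\varepsilon)r)$ for some $r\in(0,p/2)$. They are in pattern at time $0$, and they form an open set whose closure contains $\mathbf x^*$. ∎

The oscillation in this example has small amplitude, and most of the population plays strategy $n$. Its amplitude, however, does not shrink as the initial state approaches $\mathbf x^*$. The ESS is therefore neither attracting nor Lyapunov stable.

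Combining the two theorems gives the threshold stated in the abstract.

**Corollary 2.** *Let $\kappa^*(\bar\chi)$ be the supremum of the numbers $\bar\kappa$ such that InImDyn converges from every state in every strictly stable game, of any size, with $\chi\le\bar\chi$ and $\kappa\le\bar\kappa$. Then, as $\bar\chi\to\infty$,*
$$\frac{\pi}{2\kappa^*(\bar\chi)}=\log_2\bar\chi+O(1).$$

*Proof.* Theorem 1 gives $\pi/(2\kappa^*)\le\log_2(\bar\chi/c_0)$. For large $\bar\chi$, Theorem 2 gives $\pi/(2\kappa^*)\ge\log_2(\bar\chi/10^5)$. ∎

## 7 From Games to Linear Systems

Our arguments also apply when there is no simplex. Consider a system $B\mathbf x=\mathbf f$ in $\mathbb R^n$, with $B+B^\top$ positive definite and solution $\mathbf x^*$. The Gauss–Southwell method selects a component $r_i$ of largest modulus of the residual $\mathbf r=\mathbf f-B\mathbf x$, and adds $\gamma=r_i/B_{ii}$ to $x_i$.

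Define $\|\cdot\|$, $\kappa$ and $\chi$ as in Section 3, using the form $b(\mathbf u,\mathbf v)=\mathbf u^\top B\mathbf v$ on the whole space. Put $\Phi(\mathbf x)=\frac12\|\mathbf x-\mathbf x^*\|^2$.

**Theorem 3.** *If $B+B^\top$ is positive definite and (11) holds, then every Gauss–Southwell trajectory satisfies (12). Conversely, for every $\kappa_0\in(0,1]$ there is a matrix with positive definite symmetric part, $\kappa\le\kappa_0$ and $\chi\le10^5\cdot2^{\pi/(2\kappa_0)}$ for which the iterates grow exponentially from a nonempty open set of initial points.*

*Proof.* Put $\Pi(\mathbf u|\mathbf x)=\mathbf u^\top(\mathbf f-B\mathbf x)$, $a=0$ and $g(\mathbf x)=\|\mathbf f-B\mathbf x\|_\infty$. Lemma 1(a) is unchanged. Hölder's inequality gives
$$\Pi(\mathbf y-\mathbf x|\mathbf x)\le g(\mathbf x)\|\mathbf y-\mathbf x\|_1,$$
and hence $g^2\ge\mu\Phi/2$.

There are no drop steps, and $w_s=\|\mathbf d_s\|^2=g_s^2/B_{ii}\ge g_s^2/L$. So Lemma 2 holds, with no exponential factor in (d). In Proposition 2, take $R=\sqrt{48E/\mu}$. The bound $R\le1$ served only to control that factor, so the proofs of Proposition 2 and Theorem 1 go through.

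For the converse, take the matrix $B$ of Section 6 and $\mathbf f=0$. By (14), it has $\chi\le32m$. Step 4 of the proof of Theorem 2 applies to the iterates, with neither the truncation at $-p$ nor the error terms involving $p$. It gives $r_{t+m-1}\ge(1+\xi)r_t$ for all $t$. ∎
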